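# Learning to Separate Disjoint NFA in Polynomial Time from Membership Queries and Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We present NSep, an algorithm that learns to tell apart the languages of two unknown non-deterministic finite-state automata (NFA), assuming only that these languages are disjoint. It asks membership queries to both automata and receives random words of length at most m from an arbitrary distribution. It returns a probably approximately correct (PAC) separator in time polynomial in m, the alphabet size, the accuracy parameters, and the number of states *of the NFA*. The bounds for L\*, NL\* and weighted-automata learners can be exponential in this number, and learning either language by itself is cryptographically hard. The separator is a polynomial-time program, not an NFA. As a consequence, functional non-deterministic transducers are PAC learnable on their domain from value queries, in time polynomial in their size and in the input and output lengths. With equivalence queries that return uniformly random counterexamples, the separator can be made exact up to length m.

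## 1 Introduction

Automata learning provides models of systems that can be run but not inspected, as well as assumptions and invariants for verification. Its standard tool is L\* [Angluin, 1987], whose cost is polynomial in the size of the minimal deterministic automaton (DFA).

Since NFA can be exponentially smaller, Bollig et al. [2009] designed NL\*, which infers the canonical residual automaton (RFSA) of [Denis et al., 2002]. Its output is often small, but its query bounds still refer to the minimal DFA. Learners for weighted automata [Beimel et al., 2000] are polynomial in the rank of the Hankel matrix, which can also be exponential in the size of an NFA [Kaznatcheev and Panangaden, 2020]. There is a reason for this: under standard cryptographic assumptions, NFA cannot be learned in polynomial time from random examples and membership queries, whatever form the hypothesis takes [Angluin and Kharitonov, 1995].

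Many tasks ask for less than a whole language. Some words must be accepted, others must be rejected, and the rest do not matter. One then looks for a *separator*, helped by a teacher who answers "yes", "no" or "don't care". Existing algorithms first learn a deterministic three-valued automaton [Chen et al., 2009], or search for a separating DFA with a constraint solver [Grinchtein et al., 2006; Moeller et al., 2023]. Partial functions on words are a second such task, as only their values on the domain matter. Here, too, the known bounds refer to deterministic machines [Vilar, 1996], possibly with look-ahead [Boiret et al., 2012].

In this paper, we show that non-determinism costs only a polynomial for both tasks.

- For any two NFA with at most k states and disjoint languages, a separator is PAC learnable with membership queries in time polynomial in k, the alphabet size and the length bound m (Theorem 1).
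- Functional non-deterministic transducers are PAC learnable on their domain with value queries, in time polynomial in the number of states, the alphabet sizes, and the input and output lengths (Theorem 2).
- If equivalence queries return uniformly random counterexamples, a separator that is correct on all words of length at most m is found in polynomial time (Theorem 3).

Our hypotheses are succinctly described DFA whose transitions are computed on demand. We do not obtain small NFA as hypotheses, and we do not handle adversarial counterexamples.

The closest earlier results concern complementary pairs. Bshouty [1995] learns Boolean functions exactly, in time polynomial in the DNF sizes of the function and its negation. If a language and its complement have k-state NFA, then its Hankel rank is k^{O(log k)} by [Aho et al., 1983], so that [Beimel et al., 2000] gives quasi-polynomial exact learning. For disjoint pairs in general, the ranks can be exponential, and we know of no earlier subexponential bound.

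We view the entries of an observation table as vertices of a graph. The states of one NFA yield few independent sets, and those of the other yield few cliques. Such a partition of a graph is almost unique [Feder et al., 2003], and we exploit this through a variant of the theta function of Lovász [1979].

The main difficulty is that a hypothesis cannot know which entries are "don't care", since that would amount to learning an NFA. Each transition must therefore be right for *every* way in which earlier transitions may have filled these entries. We achieve this through the monotonicity of theta, the property that Tardos [1988] used in circuit complexity. The remaining tools are boosting [Freund and Schapire, 1997] and sample compression [Littlestone and Warmuth, 1986].

## 2 Preliminaries

Let Σ be a finite alphabet with at least two letters, λ the empty word, and Σ^{≤m} the set of words of length at most m, where m ≥ 1. An NFA may have several initial states. We write L_q for the language accepted from state q. An NFA for L is an *RFSA* if every L_q is a residual u⁻¹L = {v | uv ∈ L}. The *Hankel matrix* of L has entry 1 at (u,v) if uv ∈ L, and 0 otherwise.

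**Disjoint Pairs** Throughout, L⁺ and L⁻ are disjoint languages, each accepted by an NFA with at most k states. We let T(w) = + for w ∈ L⁺, T(w) = − for w ∈ L⁻, and T(w) = ? otherwise. In the first two cases, w is *specified*. A *membership query* returns T(w), so it amounts to one ordinary query to each automaton.

A *hypothesis* H is a program mapping words to {+,−}. It *errs* on w if w is specified and H(w) ≠ T(w). The learner can draw independent *examples* from an unknown distribution D on Σ^{≤m}. The *error* of H is the probability under D that it errs. The learner knows Σ and m, but not k.

**A Theta Function** We use a semidefinite relaxation of the size of a largest K-colourable induced subgraph. For K = 1 it is Lovász's theta function. Relaxations for general K go back to [Narasimhan and Manber, 1990].

**Definition 1 (Theta Value)** Let G be a graph on {1,…,n} and K ≥ 1 an integer. Then Φ_K(G) is the maximum of X₁₁ + … + Xₙₙ over all symmetric positive semidefinite matrices X, indexed by {0,…,n}, such that

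- X₀₀ = K,
- X₀ᵢ = Xᵢᵢ ≤ 1 for every vertex i, and
- Xᵢⱼ = 0 for every edge ij.

**Lemma 1**

1. Adding edges does not increase Φ_K.
2. Adding a vertex, with any incident edges, increases Φ_K by an amount in [0,1].
3. Suppose the vertices are partitioned into P and Q, where P is a union of K independent sets and Q is a union of K cliques. Then |P| ≤ Φ_K(G) ≤ |P| + K².
4. Φ_K(G) can be computed within additive error 1/20, deterministically and in time polynomial in n and K.

*Proof:* (1) An edge is an additional constraint.

(2) A solution for the smaller graph extends by a zero row and column. Conversely, deleting the row and column of the new vertex gives a solution for the smaller graph and loses at most 1.

(3) Partition P into K independent sets, some of which may be empty. For each such set I, let z_I be the indicator vector of {0} ∪ I. The sum of the matrices z_I z_Iᵀ is feasible and has value |P|.

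For the upper bound, let X be feasible, C a clique, and S = Σ_{i∈C} Xᵢᵢ. Let z be 1 at index 0, −1 on C, and 0 elsewhere. Then 0 ≤ zᵀXz = K − 2S + S, so S ≤ K. Diagonal entries are non-negative, so Q contributes at most K². The set P contributes at most |P|.

(4) We use the following theorem of [Grötschel et al., 1981], as stated in [de Klerk and Vallentin, 2016, Theorem 1.1]. Consider a rational semidefinite program in standard form with a known rational feasible point. Suppose that, within the affine space of its equations, the feasible region lies between balls of known radii r₁ and r₂ around this point. Then the program can be solved within additive error η in time polynomial in the input size, log(r₂/r₁) and log(1/η).

The case n = 0 is trivial. Otherwise, we obtain standard form by adding a diagonal block of slack variables 1 − Xᵢᵢ. Let p = 1/(2n), let b₀,…,bₙ be the unit vectors, and take

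X° = (K − 1/2) b₀b₀ᵀ + p Σ_{i≥1} (b₀ + bᵢ)(b₀ + bᵢ)ᵀ.

This point is feasible, with slacks at least 1/2. Moreover,

zᵀX°z ≥ p (z₀² + Σ_{i≥1} (z₀ + zᵢ)²) ≥ p‖z‖²/(2n+1).

So r₁ = p/(2n+1) is an inner radius. All entries of feasible matrices lie in [−K,K], which gives a polynomial outer radius. □

We fix one algorithm as in (4). *Computed* values always refer to it.

## 3 Learning of Separators

As in L\* and NL\*, the states of a hypothesis will be rows of a table. There are too many rows to list. We therefore learn a rule that extends a row from a few suffixes to further ones.

**From Tables to Graphs** An *entry* is a pair e = (u,v) of words such that uv is specified. We call u its prefix, v its suffix, and T(uv) its *sign*. A *row* on a set V of words is a map r : V → {+,−}. It *agrees with* a word x if r(v) = T(xv) for all v ∈ V such that xv is specified. Its other values are arbitrary.

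The next definition fills the unspecified values in the way least favourable to a given entry.

**Definition 2 (Cautious Row, Graph)** Let e = (u,v) have sign σ. Its *cautious row* ρ_e maps a word y to σ if T(uy) = σ, and to the opposite sign otherwise.

For a list E of entries, the graph G(E) has one vertex for each position of the list. Two positions, holding e = (u,v) and e′ = (u′,v′), are adjacent unless ρ_e(v′) = ρ_{e′}(v) = +.

Lists may contain repetitions. We write Ee for E with e appended. For a fixed K, the *excess* of E is

ex(E) = Φ_K(G(E)) − (number of positive entries of E).

It does not depend on the order of E. By Lemma 1(2), appending a positive entry cannot increase the excess, and appending a negative entry cannot decrease it.

The following lemma is the only place in the proof of Theorem 1 where the automata are used.

**Lemma 2** If K ≥ k, then 0 ≤ ex(E) ≤ K² for every list E.

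*Proof:* For each entry (u,v), choose an accepting run on uv in the NFA of its sign. Group the entries by their sign and by the state of this run after u. There are at most K groups of each sign.

Let e = (u,v) and e′ = (u′,v′) lie in one group of sign σ. Joining their runs at the common state gives T(uv′) = T(u′v) = σ. Hence ρ_e(v′) = ρ_{e′}(v) = σ. Positive groups are thus independent sets and negative groups are cliques. Lemma 1(3) applies. □

So a further positive entry typically raises Φ_K by about 1, and a further negative entry by about 0. We turn this into a prediction rule.

**Definition 3 (Gain, Vote)** Let E be a list, r a row defined on all suffixes of its entries, and y a word. The graph G(E; r,y) consists of G(E) and one new vertex. This vertex is adjacent to the position of e′ = (u′,v′) unless r(v′) = ρ_{e′}(y) = +. The *gain* is

g(E; r,y) = Φ_K(G(E; r,y)) − Φ_K(G(E)).

Let g̃ be its computed value, so that |g̃ − g| ≤ 1/10. The *vote* of E on (r,y) is + if g̃(E; r,y) ≥ 1/2, and − otherwise.

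For an entry e = (x,y), the definitions give G(E; ρ_e,y) = G(Ee).

**Definition 4 (Certified Entry)** A list E *certifies* a positive entry e = (x,y) if g̃(E; ρ_e,y) ≥ 3/4. It certifies a negative entry e = (x,y) if g̃(E; ρ_e,y) ≤ 1/4.

Certification examines a single row, but it settles all rows that agree with x. This holds for every K.

**Lemma 3** If E certifies e = (x,y) and r agrees with x, then the vote of E on (r,y) is T(xy).

*Proof:* Let e be positive. If ρ_e(v) = +, then T(xv) = +, so r(v) = +. Hence every edge of G(E; r,y) is an edge of G(E; ρ_e,y). By Lemma 1(1), g(E; r,y) ≥ g(E; ρ_e,y). Therefore g̃(E; r,y) ≥ 3/4 − 2/10 > 1/2.

Let e be negative. Now ρ_e(v) = − implies r(v) = −, so the inclusion of edge sets is reversed. We obtain g̃(E; r,y) ≤ 1/4 + 2/10 < 1/2. □

Next, we show that a short random list certifies most entries. Let N = 128K², and let μ be a distribution on a finite set of entries. Let μ⁺ and μ⁻ be μ conditioned on the respective sign. A *random list for μ* is drawn as follows. Choose p and q independently and uniformly from {0,…,N−1}. Then draw p entries from μ⁺ and q entries from μ⁻, all independently. If a sign has probability 0 under μ, its count is set to 0 instead.

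**Lemma 4** Let K ≥ k. With probability at least 1/2, a random list for μ certifies a set of entries of μ-measure at least 7/8.

*Proof:* Let f(p,q) be the expected excess for given counts p and q. By Lemma 2, 0 ≤ f ≤ K².

Draw e from μ⁺, independently of the list E. Given p and q, the list Ee is distributed, up to order, as a list with counts p+1 and q. Since ex(Ee) ≤ ex(E), for each fixed q we have

𝔼 |ex(Ee) − ex(E)| = (1/N) Σ_{p<N} (f(p,q) − f(p+1,q)) = (f(0,q) − f(N,q))/N ≤ K²/N.

If e is drawn from μ⁻, then ex(Ee) ≥ ex(E). For each fixed p, the same expectation equals (f(p,N) − f(p,0))/N ≤ K²/N. So for e drawn from μ it is at most K²/N = 1/128.

For e = (x,y), the difference ex(Ee) − ex(E) equals g(E; ρ_e,y) − 1 if e is positive, and g(E; ρ_e,y) if e is negative. If e is not certified, its absolute value therefore exceeds 1/4 − 1/10 > 1/8. By Markov's inequality, this has probability at most 1/16 over E and e. By Markov's inequality again, the uncertified entries have measure above 1/8 with probability at most 1/2 over E. □

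A *committee* C is a sequence of R lists. We let C(r,y) = + if more than half of them vote + on (r,y), and C(r,y) = − otherwise.

Given a finite set Z of entries and integers R and t, the procedure Committee(Z) starts with weight 1 on each entry and performs R rounds:

1. Let μ be proportional to the weights.
2. Draw random lists for μ until one certifies a set of measure at least 7/8. After t unsuccessful draws, *fail*.
3. Add this list to C, and multiply by 4 the weight of every entry that it does not certify.

If Z is empty, the procedure returns R empty lists.

**Lemma 5** Let |Z| < (16/11)^R. If Committee(Z) returns C, then C(r,y) = T(xy) for all (x,y) ∈ Z and all rows r that agree with x. If K ≥ k, the procedure fails with probability at most R·2^{−t}.

*Proof:* Each round multiplies the total weight by at most 1 + 3/8. The final total is thus at most |Z|(11/8)^R < 2^R. An entry left uncertified in at least R/2 rounds would have weight at least 4^{R/2} = 2^R. So each entry is certified by more than half of the lists, and Lemma 3 gives the first claim. The second follows from Lemma 4. □

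**The Algorithm** Algorithm 1 tries the values K = 1, 2, 4, … in turn. For given K and R, put

- d = 2NRm,
- s = d + ⌈(Rd + ln(4K/δ))/ε⌉,
- M = s|Σ|(2NR + 1),
- t = ⌈log₂(2mR/δ)⌉.

We choose the least R ≥ 1 with M < (16/11)^R. Since M grows only polynomially with R, we have R = O(log(Km|Σ|/ε) + log log(4/δ)).

**Algorithm 1** NSep(Σ, m, ε, δ)

```
FOR K = 1, 2, 4, ... DO
    draw fresh examples w_1, ..., w_s
    V_m := {λ}
    FOR i = m−1 DOWNTO 0 DO
        U_i := the prefixes of length i of the examples
        query T(uy) for all u in U_i and y in ΣV_{i+1}
        Z_i := the entries in U_i × ΣV_{i+1}
        C_i := Committee(Z_i)
        IF this fails THEN continue with the next K
        V_i := {λ} ∪ {suffixes of the entries in C_i}
    query T(λ)
    RETURN the hypothesis of C_0, ..., C_{m−1}    // Def. 5
```

Each list has fewer than 2N entries. Hence |Vᵢ| ≤ 2NR + 1 in every layer, and |Zᵢ| ≤ M. In particular, Lemma 5 applies to every call.

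**Definition 5 (Hypothesis)** The hypothesis H is the deterministic automaton whose states are the pairs (i,r), where 0 ≤ i ≤ m and r is a row on Vᵢ.

- The initial state is (0,r₀), where r₀(v) = + iff T(v) = +.
- For i < m, the letter a leads from (i,r) to (i+1,r′), where r′(v) = Cᵢ(r,av) for v ∈ Vᵢ₊₁.
- In state (i,r), the output is r(λ).

Words longer than m receive the output −.

The states are never listed. We store r₀, the committees, and the values T(uy) where u is the prefix of an entry in Cᵢ and y ∈ ΣVᵢ₊₁. All these values have been queried, and they determine every graph needed for a transition. By Lemma 1(4), H can be evaluated in polynomial time without further queries.

**Lemma 6** For every K, a returned hypothesis errs on none of w₁,…,w_s.

*Proof:* We show by induction that the row reached on a prefix x of an example agrees with x. This is clear for x = λ.

Let xa be such a prefix, with |x| = i, and let the row r reached on x agree with x. Take v ∈ Vᵢ₊₁ such that xav is specified. Then (x,av) ∈ Zᵢ, and Lemma 5 gives Cᵢ(r,av) = T(xav). So the next row agrees with xa.

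Since λ belongs to every Vᵢ, the output on a specified example w is T(w). □

Here the quantification over all agreeing rows is essential. The values of r at unspecified positions are produced by C₀,…,Cᵢ₋₁, which do not yet exist when Cᵢ is chosen.

We can now state the main result. The notation Õ hides factors polylogarithmic in k, m, |Σ|, 1/ε and 1/δ.

**Theorem 1** Let L⁺ and L⁻ be disjoint languages, each accepted by an NFA with at most k states. Let D be any distribution on Σ^{≤m}, and let 0 < ε, δ < 1. With probability at least 1 − δ, NSep returns a hypothesis of error at most ε after

- Õ(k²m/ε) examples,
- Õ(|Σ|k⁴m²/ε) membership queries, and
- time polynomial in k, m, |Σ|, 1/ε and log(1/δ).

In this event, the hypothesis can also be evaluated in polynomial time.

*Proof:* Fix K. We first bound the probability that this stage returns a hypothesis of error above ε.

The committees have d slots for entries, 2NR in each layer. A *script* fills each slot with a blank or with a triple (h,a,j), where 1 ≤ h ≤ s, a ∈ Σ and 0 ≤ j ≤ 2NR. In layer i, the triple denotes the pair (u,av). Here u is the prefix of length i of w_h. The word v is λ if j = 0, and otherwise the suffix in slot j of layer i+1. Every returned sequence of committees is described by a script, and there are (M+1)^d ≤ 2^{Rd} scripts.

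Fix a script, and condition on the at most d examples that it names. Since T is fixed, the script now describes at most one hypothesis, which is independent of the other examples. If its error exceeds ε, the probability that it errs on none of them is at most

e^{−ε(s−d)} ≤ e^{−Rd} · δ/(4K).

By Lemma 6 and a union bound over the scripts, the stage returns a hypothesis of error above ε with probability at most δ/(4K). Summing over K = 1, 2, 4, … gives δ/2.

Now consider the first K with K ≥ k, so that K < 2k. If this stage is reached, then by Lemma 5 one of its m calls fails with probability at most mR·2^{−t} ≤ δ/2. Hence, with probability at least 1 − δ, the algorithm stops at some K < 2k with error at most ε.

A stage uses s examples and at most mM + 1 queries, which gives the stated bounds. It draws at most mRt lists. For each, it computes at most M gains on graphs with at most 2N vertices. All weights are integers of O(R) bits. The time bound follows from Lemma 1(4). □

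**Remark 1** If no length bound is known, let m be the largest length among O(ε⁻¹ log(2/δ)) preliminary examples. With probability at least 1 − δ, longer words have total probability at most ε. Replacing longer examples by λ then gives Theorem 1 with 2ε and 2δ.

**Remark 2** For two negative entries to be adjacent, it suffices that *one* of uv′ and u′v lies in L⁻. So Theorem 1 also holds if L⁻ is given by a k-state automaton with arbitrary real transition weights, and consists of the words that have an accepting run of negative total weight. Indeed, cut two such runs at a common state into parts of weights α, β and α′, β′. Then α + β′ < 0 or α′ + β < 0, so Lemma 2 remains valid. The bounds do not depend on the weights, and L⁻ need not be regular.

**A Comparison by means of an Example** Let Σ = {a,b} and W = {uv | u,v ∈ Σⁿ, u ≠ v}. Let P⁺ contain the words of length above n whose last letter equals the letter n positions earlier. Let P⁻ contain those in which the two letters differ. The languages L⁺ = WP⁺ and L⁻ = WP⁻ are disjoint. By guessing the positions to compare, they have NFA with O(n²) states. So NSep is polynomial in n, whereas the size measures of the earlier algorithms are all exponential.

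*Hankel rank.* Fix p ∈ P⁺. The rows u and columns vp, for u,v ∈ Σⁿ, form the all-ones matrix minus the identity. So the rank for L⁺ is at least 2ⁿ − 1 over every field.

*Separating DFA.* Fix z ∈ W. For u ∈ Σⁿ, 1 ≤ i ≤ n and c ∈ Σ, the word zua^{i−1}c lies in L⁺ if c = uᵢ, and in L⁻ otherwise. Every separating DFA thus reaches 2ⁿ different states on the words zu.

*RFSA.* An RFSA for L⁺ has, for each u ∈ Σⁿ, a state q with u₁ ∈ L_q ⊆ (zu)⁻¹L⁺. Write L_q = x⁻¹L⁺. As xu₁ ∈ L⁺, the word x consists of a word of W followed by at least n letters. Let u′ be its last n letters. Then L_q contains a^{i−1}u′ᵢ for all i ≤ n, and the inclusion forces u′ = u. So L_q determines u, and there are at least 2ⁿ states.

The arguments for L⁻ are symmetric.

## 4 Applications and Limits

**Functional Transducers** A *transducer* is a finite automaton whose transitions are labelled by pairs in (Σ ∪ {λ}) × Γ\*. It is *functional* if all accepting runs with the same input have the same output. It then computes a partial function f from Σ\* to Γ\*. Every rational function arises in this way. A *value query* returns f(w) or "undefined". We make no assumption on the ambiguity of the transducer or on the complement of its domain.

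**Theorem 2** Let f be computed by a functional transducer with k states. Let D be a distribution on Σ^{≤m}, and suppose that |f(w)| ≤ ℓ whenever w is in the support of D and f(w) is defined. Given m and ℓ, examples and value queries, one can find, with probability at least 1 − δ, a program H with

Pr_{w∼D}[f(w) is defined and H(w) ≠ f(w)] ≤ ε.

Learning and evaluation take time polynomial in k, m, ℓ, |Σ|, |Γ|, 1/ε and log(1/δ).

*Proof:* For 1 ≤ j ≤ ℓ and c ∈ Γ, let L⁺_{j,c} contain the words w for which f(w) is defined and has c as its j-th letter. Let L⁻_{j,c} contain the other words of the domain.

A DFA with j + 2 states decides whether a word over Γ has c at position j. Run it on the output of the transducer, and discard the output. As the transducer is functional, two choices of final states give automata for L⁺_{j,c} and L⁻_{j,c}. Removing λ-transitions adds no states. So these disjoint languages have NFA with at most k(ℓ+2) states. A membership query to the pair is answered from the first ℓ letters returned by a value query.

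Run NSep for each pair, with parameters ε/(ℓ|Γ|) and δ/(ℓ|Γ|). On input w, the program H goes through j = 1,…,ℓ. It prints the first letter c for which the hypothesis of (j,c) outputs +, and it stops if there is none. If f(w) is defined and no hypothesis errs on w, then H(w) = f(w). A union bound completes the proof. □

**Equivalence Queries** We now replace examples by equivalence queries with random counterexamples, a model studied in [Angluin and Dohrn, 2017]. Let D give probability at least 2^{−b} to every specified word of Σ^{≤m}, for a known integer b ≥ 1. The oracle receives a hypothesis and answers "yes" if it errs on no word of Σ^{≤m}. Otherwise, it returns a fresh random word from D, conditioned on the hypothesis erring. For uniformly random counterexamples, one can take b = ⌈(m+1) log₂|Σ|⌉.

That such an oracle can drive the error down rapidly is known from [Bshouty and Gavinsky, 2002; Głuch and Urbanke, 2021]. We use the clipped votes of the latter paper and give a direct analysis.

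**Theorem 3** Let L⁺ and L⁻ be as in Theorem 1. With membership queries and the above oracle, one can find, with probability at least 1 − δ, a hypothesis that errs on no word of Σ^{≤m}. Learning and evaluation take time polynomial in k, m, |Σ|, b and log(1/δ).

*Proof:* Identify the signs with ±1, and put B = 2b + 8. We maintain a program F with integer values in [−B,B], initially 0. For each of the 2B + 2 thresholds τ ∈ {−B−½, −B+½, …, B+½}, let H_τ(w) be the sign of F(w) − τ.

In each round, we submit all H_τ and stop if one is accepted. Otherwise, repeated queries provide independent samples from D_τ, the distribution D conditioned on H_τ erring. We run NSep on the uniform mixture of the D_τ with ε = 1/(8(2B+2)). The resulting hypothesis h has error at most 1/8 under every D_τ. We replace F by F + h, clipped to [−B,B].

We allow J = B(4B+2) rounds, each with confidence parameter δ/J. Assume that all of them succeed.

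For a specified word w, let z = T(w)F(w) be its margin. Put

ω(z) = Σ_{τ>z} 2^{−|τ|} and φ(z) = ω(z) + ω(z+1) + … + ω(B).

Both are taken to be 0 on unspecified words. The hypothesis H_τ errs on w iff T(w)τ > z. As the thresholds are symmetric about 0, ω(z) is the sum of 2^{−|τ|} over those τ for which H_τ errs on w. Hence, with expectations under D,

𝔼[ω · 1_{h errs}] ≤ 𝔼[ω]/8.

The function ω is decreasing, so φ(z) ≤ (2B+1)ω(z). Neighbouring terms 2^{−|τ|} differ by a factor of at most 2, so ω(z−1) ≤ 3ω(z). Also, ω(B) ≤ 2^{−B}.

If h is right on w, then φ decreases by ω(z), unless z = B, in which case it is unchanged. If h errs, then φ increases by at most 3ω(z). In all cases the change is at most −ω + 4ω·1_{h errs} + 2^{−B}. So one round takes Ψ = 𝔼[φ] to at most

Ψ − 𝔼[ω]/2 + 2^{−B} ≤ (1 − 1/(4B+2))Ψ + 2^{−B}.

Initially Ψ ≤ φ(0) ≤ 4B + 2, because ω(0) < 2. After J rounds,

Ψ ≤ (4B+2)(e^{−B} + 2^{−B}) ≤ (8B+4)·2^{−B} ≤ 2^{−b−1}.

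A specified word of Σ^{≤m} with z ≤ 0 would contribute at least 2^{−b}ω(0) > 2^{−b−1}. So all margins are at least 1, and we return H_{1/2}. Each H_τ evaluates at most J hypotheses of NSep, and the time bound follows from Theorem 1. □

**Limits** Assume that one of quadratic residuosity, inverting RSA and factoring Blum integers is intractable. Then NFA are not predictable in polynomial time from random examples and membership queries [Angluin and Kharitonov, 1995]. Nor are DFA from random examples alone [Kearns and Valiant, 1994]. Under this assumption, Theorem 1 cannot be strengthened in the following ways.

- It does not suffice that only L⁺ has a small NFA. Taking L⁻ to be its complement gives the first problem.
- The hypothesis cannot be required to recognise the unspecified words. Taking L⁻ = ∅ gives the first problem again. Likewise, the domain of f cannot be learned in Theorem 2.
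- Membership queries cannot be dropped. A DFA and its complement give the second problem.

## 5 Future Work

The main open question is whether Theorem 3 holds for adversarial counterexamples. Lemma 4 compares a new entry with earlier entries from the same distribution, and we have no substitute for this step. It is also open whether polynomial time is possible when the teacher answers + or − arbitrarily on unspecified words. Finally, NSep has not been implemented. It solves many semidefinite programs, and practical use will require a cheaper way to compute gains.

## References

[Aho et al., 1983] A. Aho, J. Ullman, and M. Yannakakis. On notions of information transfer in VLSI circuits. In *STOC*, 1983.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2), 1987.

[Angluin and Dohrn, 2017] D. Angluin and T. Dohrn. The power of random counterexamples. In *ALT*, 2017.

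[Angluin and Kharitonov, 1995] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2), 1995.

[Beimel et al., 2000] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

[Boiret et al., 2012] A. Boiret, A. Lemay, and J. Niehren. Learning rational functions. In *DLT*, 2012.

[Bollig et al., 2009] B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *IJCAI*, 2009.

[Bshouty, 1995] N. Bshouty. Exact learning Boolean functions via the monotone theory. *Inf. Comput.*, 123(1), 1995.

[Bshouty and Gavinsky, 2002] N. Bshouty and D. Gavinsky. PAC = PAExact and other equivalent models in learning. In *FOCS*, 2002.

[Chen et al., 2009] Y.-F. Chen, A. Farzan, E. Clarke, Y.-K. Tsay, and B.-Y. Wang. Learning minimal separating DFA's for compositional verification. In *TACAS*, 2009.

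[de Klerk and Vallentin, 2016] E. de Klerk and F. Vallentin. On the Turing model complexity of interior point methods for semidefinite programming. *SIAM J. Optim.*, 26(3), 2016.

[Denis et al., 2002] F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. *Fundam. Inform.*, 51(4), 2002.

[Feder et al., 2003] T. Feder, P. Hell, S. Klein, and R. Motwani. List partitions. *SIAM J. Discrete Math.*, 16(3), 2003.

[Freund and Schapire, 1997] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1), 1997.

[Głuch and Urbanke, 2021] G. Głuch and R. Urbanke. Adversarial robustness: What fools you makes you stronger. arXiv:2102.05475, 2021.

[Grinchtein et al., 2006] O. Grinchtein, M. Leucker, and N. Piterman. Inferring network invariants automatically. In *IJCAR*, 2006.

[Grötschel et al., 1981] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.

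[Kaznatcheev and Panangaden, 2020] A. Kaznatcheev and P. Panangaden. Weighted automata are compact and actively learnable. arXiv:2011.10498, 2020.

[Kearns and Valiant, 1994] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41(1), 1994.

[Littlestone and Warmuth, 1986] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.

[Lovász, 1979] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 25(1), 1979.

[Moeller et al., 2023] M. Moeller, T. Wiener, A. Solko-Breslin, C. Koch, N. Foster, and A. Silva. Automata learning with an incomplete teacher. In *ECOOP*, 2023.

[Narasimhan and Manber, 1990] G. Narasimhan and R. Manber. A generalization of Lovász's θ function. In *Polyhedral Combinatorics*, DIMACS Series 1, 1990.

[Tardos, 1988] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8, 1988.

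[Vilar, 1996] J. M. Vilar. Query learning of subsequential transducers. In *ICGI*, 1996.
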